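\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{fact}{Fact}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\fail}{\mathit{fail}}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\BPP}{\mathrm{BPP}}

\begin{document}
\title{The Approximation Threshold of Seed Minimization with a Relaxed
Probabilistic Coverage Guarantee in the Triggering Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Seed minimization with probabilistic coverage guarantee (SM-PCG) asks for a
smallest seed set that activates at least $\eta$ users of an $n$-node network
with probability at least $P$. Zhang, Chen, Sun, Wang and Zhang gave a greedy
algorithm with a logarithmic ratio and an additive error that depends on the
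variance of the coverage. They also proved a lower bound of
$(1-\varepsilon)\ln n$. We study what it costs to have no additive error.
Fix $\sigma>1$ and $c>0$, assume $1-P\ge n^{-c}$, and allow the output to miss
the target with probability $\sigma(1-P)$. Unless $\NP\subseteq\BPP$, the best
polynomial-time ratio in the triggering model is then
\[
\max\Big\{\frac{\sigma}{\sigma-1},\ 1+c\Big\}\cdot\ln n,
\]
up to a factor arbitrarily close to $1$. The first term is a lower bound
already for independent cascade networks of depth two, so the threshold is
the same in that model when $c\le1/(\sigma-1)$. We also show that, for every
fixed $P$, finding a feasible set of size $O(\log n)\OPT+n^{1/2-\varepsilon}$
is NP-hard on independent cascade networks in which $\eta=n/2$ and the coverage
of every seed set has variance at most $n$. On these networks the greedy
algorithm has additive error $O(\sqrt n)$, so its exponent is optimal among
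algorithms with a logarithmic ratio.
\end{abstract}

\section{Introduction}

A campaign that pays off only when a topic reaches a critical audience is
judged by its chance of getting there. Its organizer has to balance the number
of seed users against the risk of falling short. Zhang, Chen, Sun, Wang and
Zhang~\cite{ZCSWZ} formalized this task as \emph{seed minimization with
probabilistic coverage guarantee (SM-PCG)}: given a network with $n$ nodes,
find a smallest seed set that activates at least $\eta$ target nodes with
probability at least $P$.

Their algorithm adds seeds greedily by expected coverage until the probability
requirement is met. Suppose that $P$ is constant, that there are $\Theta(n)$
targets, and that $\eta$ is a constant fraction of them. If the coverages of
two particular seed sets have variance $O(n)$, the algorithm uses at most
\begin{equation}\label{eq:greedy}
(\ln n+O(1))\,\OPT+O(\sqrt n)
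\end{equation}
seeds. A reduction from Set Cover gives a lower bound of $(1-\varepsilon)\ln n$
on the ratio. That reduction uses no random edge, so it says nothing about the
cost of the probabilistic requirement. In particular, it leaves open whether
ratio $\ln n$ is possible with no additive error.

In this paper, we show that it is not possible unless $\NP\subseteq\BPP$, even
if the algorithm may take more risk than the optimum. Let the output fail with
probability $\sigma(1-P)$ for a constant $\sigma>1$. We prove that every ratio
below $\frac{\sigma}{\sigma-1}\ln n$ by a constant factor is NP-hard in the
independent cascade (IC) model, for a suitable constant $P$. Thus doubling the
risk still costs about $2\ln n$, and raising it by a tenth costs about
$11\ln n$. If the risk may not grow at all, every ratio $O(\log n)$ is NP-hard.

Next, we show that a very small risk has a separate cost. If $1-P$ may be as
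small as $n^{-c}$, then ratio $(1+c-\varepsilon)\ln n$ is NP-hard for every
constant $\sigma$. This bound uses networks that mix IC nodes with linear
threshold nodes, a special case of the triggering model. Finally, we give an
algorithm for the triggering model that pays only the larger of the two costs.
It meets $\eta$ exactly and needs no concentration assumption.

The main step is a hardness result for covering under uncertainty. We construct
a list of covering problems, called scenarios, over one ground set. Either $k$
elements solve a $\rho$ fraction of them, or nearly $\rho^{-1}k\ln n$ elements
solve almost none. The difficulty is to stop a solution from spending its whole
budget on a few scenarios. We arrange that almost every scenario sees a
representative sample of how the budget was spent.

Our contributions are therefore: (a) the approximation threshold
$\max\{\sigma/(\sigma-1),1+c\}\ln n$ in the triggering model, for constant
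$\sigma>1$ and $1-P\ge n^{-c}$, assuming $\NP\not\subseteq\BPP$; (b) the same
threshold in the IC model when $c\le1/(\sigma-1)$; and (c) a proof that, with
any ratio $O(\log n)$, lowering the exponent $1/2$ in~\eqref{eq:greedy} is
NP-hard, even when all seed sets satisfy the variance condition. We do not
determine the IC threshold for larger $c$, or for one prescribed value of $P$.

\subsection{Related Work}

The diffusion models are those of Kempe, Kleinberg and Tardos~\cite{KKT}.
Goyal et al.~\cite{GBLV} study seed minimization for expected coverage.
After~\cite{ZCSWZ}, Wu and K\"u\c{c}\"ukyavuz~\cite{WK} gave exact integer
programming methods for bipartite SM-PCG. Feng et al.~\cite{FCGZW} gave faster
algorithms for a version with costs, again through expected coverage.

Trading cost against risk is a known technique in chance-constrained
optimization. Swamy~\cite[Theorem 3.2]{Swamy} scales a fractional set cover by
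$\sigma/(\sigma-1)$ at the price of a factor $\sigma$ in risk, and then rounds
it with a logarithmic loss. Xie and Ahmed~\cite{XA} use scaling for general
covering programs. Our algorithm combines this idea with Wolsey's inequalities
for submodular cover~\cite{Wolsey} and the round-or-cut method of Carr et
al.~\cite{CFLP}. When the risk may not grow, chance-constrained covering
contains dense subgraph problems~\cite{GR}, which are very hard to approximate
under the exponential time hypothesis~\cite{Man}. We know of no earlier lower
bound that matches the product of the scaling loss and the rounding loss.

Our reductions build on the hardness of Set Cover, developed by Lund and
Yannakakis~\cite{LY}, Feige~\cite{Feige}, Moshkovitz~\cite{Mos15}, and Dinur and
Steurer~\cite{DS}. We use Feige's partition systems, as derandomized by Naor,
Schulman and Srinivasan~\cite{NSS}. The device of hiding a question among
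random ones is due to Feige and Kilian~\cite{FK}, and a related device
underlies Moshkovitz's fortification~\cite{Mos14}.

Section~\ref{sec:model} defines the problem and states the main theorem, and
Section~\ref{sec:tools} prepares the tools. Section~\ref{sec:scen} treats
scenarios. Sections~\ref{sec:ic} and~\ref{sec:mixed} prove the lower bounds for
networks, Section~\ref{sec:alg} gives the algorithm, and
Section~\ref{sec:future} lists open questions.

\section{Model and Problem}\label{sec:model}

A network is a directed graph $G=(V,E)$ with $n$ nodes. In the
\emph{triggering model}, each node independently draws a random subset of its
incoming edges, which become \emph{live}. We assume that these subsets can be
sampled in polynomial time. A node is \emph{active} if it is reachable from the
seed set along live edges. Any node may be a seed.

At an \emph{IC node}, the incoming edges are live independently, with given
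probabilities. At a \emph{linear threshold node}, at most one incoming edge is
live, chosen with given probabilities. An \emph{IC network} has only IC nodes,
and a \emph{mixed network} may have both kinds. The \emph{depth} of an acyclic
network is the number of edges on a longest path.

Fix a target set $U\subseteq V$ and an integer $1\le\eta\le|U|$. Let $\Inf(S)$
be the number of active nodes in $U$ for seed set $S$. Put
\[
\fail(S)=\Pr(\Inf(S)<\eta),\qquad \OPT=\min\{|S|:\fail(S)\le1-P\}.
\]

\begin{definition}[Approximation with relaxed risk]
An \emph{$(\alpha,\sigma)$-approximation} for SM-PCG is a randomized
polynomial-time algorithm that, for all large $n$ and with probability at least
$2/3$, returns a set $S$ with $|S|\le\alpha\cdot\OPT$ and
$\fail(S)\le\sigma(1-P)$.
\end{definition}

\begin{theorem}\label{thm:main}
Fix $\sigma>1$, $c>0$ and $\varepsilon>0$, and consider the instances with
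$1-P\ge n^{-c}$. Let $R=\max\{\sigma/(\sigma-1),\,1+c\}$.
\begin{enumerate}
\item[(a)] Unless $\NP\subseteq\BPP$, there is no
$\big((\frac{\sigma}{\sigma-1}-\varepsilon)\ln n,\sigma\big)$-approximation for
IC networks of depth two, even when $P$ is a constant that depends only on
$\sigma$ and $\varepsilon$.
\item[(b)] Unless $\NP\subseteq\BPP$, there is no
$((1+c-\varepsilon)\ln n,\sigma)$-approximation for mixed networks of depth
three.
\item[(c)] There is an $((R+\varepsilon)\ln n,\sigma)$-approximation in the
triggering model.
\end{enumerate}
\end{theorem}

All our hard instances have $U=V$ and $\eta=n/2$. The reductions are
deterministic, so $\mathrm{P}\ne\NP$ suffices to exclude deterministic
algorithms. The three parts are proved in Sections~\ref{sec:ic},
\ref{sec:mixed} and~\ref{sec:alg}.

\section{Useful Results and Tools}\label{sec:tools}

A \emph{projection game} consists of a bipartite multigraph $(A,B,F)$, a label
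set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each $e\in F$. A labeling
$\phi:A\cup B\to\Sigma$ satisfies $e=(a,b)$ if $\pi_e(\phi(a))=\phi(b)$. The
\emph{value} of the game is the largest probability with which a labeling
satisfies a random edge. Besides the inequalities of Markov, Chebyshev and
Hoeffding, we use two known results.

\begin{fact}[{\cite[Corollary 1.4]{DS}, building on~\cite{MR}}]\label{fact:lc}
For projection games of size $N$ with $|\Sigma|\le N$, it is NP-hard to
distinguish value $1$ (the \emph{yes case}) from value at most $(\log N)^{-3}$
(the \emph{no case}).
\end{fact}

\begin{fact}[{Ellipsoid method~\cite[Theorem 6.4.1]{GLS}}]\label{fact:ell}
Let a polytope in $\mathbb R^d$ be defined by rational inequalities, each of
encoding length at most $\varphi$. Given a separation oracle, one can find a
point of the polytope or report that it is empty, with time and number of
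oracle calls polynomial in $d$ and $\varphi$.
\end{fact}

We first make both endpoints of a random edge uniformly distributed. Replace
each vertex by as many clones as its degree. To draw an edge, draw an original
edge and then a uniform clone of each endpoint. The value is unchanged, because
a labeling of the clones is a randomized labeling of the original game. From
now on the game has this edge distribution, has size $N^{O(1)}$, and has
$|A|\ge2$. In all reductions, $N$ is sufficiently large in terms of the
constants. We write $[D]=\{1,\dots,D\}$.

The first lemma is the partition system of~\cite{Feige,NSS}. We include the
proof, which follows~\cite{NSS}, to fix the parameters. A map $g:\Sigma\to[D]$
\emph{avoids} $(L_1,\dots,L_D)$ if $g(\beta)\ne j$ for all $j\in[D]$ and
$\beta\in L_j$.

\begin{lemma}\label{lem:avoid}
Fix $D\ge2$. In time polynomial in $|\Sigma|$ and $2^\ell$, one can construct a
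family $\mathcal A_\ell$ of at most $|\Sigma|^{O(1)}e^{\ell/(D-1)+o(\ell)}$ maps
$\Sigma\to[D]$ with the following property. Every $D$-tuple of pairwise
disjoint subsets of $\Sigma$ of total size at most $\ell$ is avoided by some
member of $\mathcal A_\ell$.
\end{lemma}

\begin{proof}
Let $w=\lceil\sqrt\ell\rceil$. We first treat the domain $[\ell^2]$ and tuples
of total size at most $w$. There are at most $(D\ell^2+1)^w$ such tuples. A
random map avoids each with probability at least $(1-1/D)^w\ge e^{-w/(D-1)}$.
By conditional expectations, we can repeatedly find a map that avoids at least
this fraction of the remaining tuples. This gives a family $\mathcal B$ of size
$O(e^{w/(D-1)}w\log\ell)$.

Next, cut $[\ell^2]$ into $w$ possibly empty intervals in every way, and use an
arbitrary member of $\mathcal B$ on each interval. Any $\ell$ points can be
split so that each interval has at most $w$ of them. The resulting family
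therefore handles total size $\ell$, and it has at most
$(\ell^2+1)^w|\mathcal B|^w=e^{\ell/(D-1)+O(\sqrt\ell\log\ell)}$ members.

Finally, compose these maps with a universal hash family $\Sigma\to[\ell^2]$ of
size polynomial in $|\Sigma|$ and $\ell$. Two labels collide with probability
at most $\ell^{-2}$, so some hash function is injective on any given $\ell$
labels. \qed
\end{proof}

Now fix constants $T$ and $D$. A \emph{block} is a tuple $x\in A^T$, and
$k=|A|^T$ is the number of blocks. A \emph{candidate} is a pair
$(x,\xi)\in A^T\times\Sigma^T$, and $X$ is the set of candidates. A
\emph{query at $b\in B$} is a triple $q=(x,i,e)$, where $x$ is a block,
$i\in[T]$, and $e$ is an edge joining $x_i$ to $b$. The candidate $(x,\xi)$
\emph{answers} this query with the label $\pi_e(\xi_i)$. Candidates with other
blocks do not answer it. For $Y\subseteq X$, let $\ans_Y(q)$ be the set of
answers to $q$ given by members of $Y$. A \emph{panel at $b$} is a $D$-tuple of
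queries at $b$, with repetitions allowed.

The next lemma says that, in the no case, a small set of candidates gives short
and conflicting answers at almost every $b$, however it is distributed over the
blocks.

\begin{lemma}\label{lem:panel}
Fix $\gamma,\theta\in(0,1)$, $D\ge2$ and $T\ge8/(\gamma\theta)$, and let
$1\le t=O(\log N)$.
\begin{enumerate}
\item[(i)] In the yes case, there are a set $Y$ of $k$ candidates and a
labeling $\phi$ such that $\ans_Y(q)=\{\phi(b)\}$ for every $b$ and every query
$q$ at $b$.
\item[(ii)] In the no case, let $Y\subseteq X$ satisfy $|Y|\le(1-\gamma)tk$.
For all but a $\theta$ fraction of $b\in B$, there is a panel $(q_1,\dots,q_D)$
at $b$ whose sets $\ans_Y(q_j)$ are pairwise disjoint and have at most $t$
elements each.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take a labeling $\phi$ that satisfies all edges, and label each block
according to $\phi$.

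For (ii), call a block \emph{light} if at most $t$ members of $Y$ have that
block. Call a query light if its block is light. Let $\chi$ be the indicator of
the light blocks and $\mu$ its mean. The bound on $|Y|$ gives $\mu\ge\gamma$.
Draw a random query at $b$ as follows: draw $e=(a,b)$ conditioned on $b$, draw
$i$ uniformly, and draw $x$ uniformly subject to $x_i=a$. Define
\[
\mu_b=\Pr(q\text{ is light}),\qquad
p_b=\max_{\beta\in\Sigma}\Pr(q\text{ is light and }\beta\in\ans_Y(q)).
\]

We first show that $\mu_b$ is rarely small. For uniform $x$, let
$\chi_i(a)=E[\chi(x)\mid x_i=a]-\mu$. The functions $\chi_i(x_i)$ are the
projections of $\chi-\mu$ onto mutually orthogonal subspaces, so
$\sum_iE[\chi_i^2]\le\Var(\chi)\le\mu$. We also have
$\mu_b-\mu=E[\chi_i(a)\mid b]$. Since $a$ is uniform when $b$ is uniform,
Jensen's inequality gives
\[
E_b[(\mu_b-\mu)^2]\le\frac1T\sum_{i=1}^TE[\chi_i^2]\le\frac\mu T .
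\]
By Chebyshev's inequality, $\mu_b\ge\mu/2\ge\gamma/2$ for all but a fraction
$4/(\mu T)\le\theta/2$ of the vertices $b$.

We next show that $p_b$ is rarely large. Give each $b$ a label that attains
$p_b$. To label $a\in A$, draw $i$ and $x$ uniformly subject to $x_i=a$. Then
draw a uniform member $(x,\xi)$ of $Y$ with block $x$ and use $\xi_i$; if there
is none, use any label. This labeling satisfies a random edge with probability
at least $E_b[p_b]/t$. Hence $E_b[p_b]\le t/\log^3N$. By Markov's inequality,
$p_b<\gamma/(2Dt)$ for all but a fraction $2Dt^2/(\gamma\log^3N)\le\theta/2$ of
the vertices $b$.

Fix $b$ with both properties, and choose light queries one at a time. While
fewer than $D$ have been chosen, they have at most $Dt$ answers in total. A
random query is light and shares one of these answers with probability at most
$Dt\,p_b<\gamma/2\le\mu_b$. So some light query shares none of them, and we
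choose it next. \qed
\end{proof}

\section{Covering Random Scenarios}\label{sec:scen}

A \emph{scenario system} has a ground set $X$ and a list of $K_0$
\emph{scenarios}. Each scenario is a list of $M$ subsets of $X$, called its
\emph{demands}. A set $Y\subseteq X$ \emph{serves} a scenario if it intersects
all of its demands.

\begin{theorem}\label{thm:scen}
Fix a dyadic rational $\rho\in(0,1)$ and $\varepsilon\in(0,1)$. From a game as
in Fact~\ref{fact:lc}, one can construct in polynomial time a scenario system
and an integer $k$ such that $M\ge N$, $K_0\le M^\varepsilon$,
$1/\varepsilon\le k\le|X|\le M^\varepsilon$, and the following hold.
\begin{enumerate}
\item[(i)] In the yes case, some set of size $k$ serves at least a $\rho$
fraction of the scenarios.
\item[(ii)] In the no case, every set of size at most
$(1-\varepsilon)\rho^{-1}k\ln M$ serves at most an $\varepsilon$ fraction of
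the scenarios.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma=\varepsilon/5$, $\theta=\varepsilon/2$ and
$T=\lceil8/(\gamma\theta)\rceil$, and choose $D$ with $D/(D-1)\le1+\gamma$.
The ground set $X$ is the set of candidates, and
$k=|A|^T\ge2^T\ge1/\varepsilon$. For an integer constant $C$ chosen below, put
\[
M=N^C,\qquad t=\Big\lceil\frac{\ln M}{(1+\gamma)^3\rho}\Big\rceil,\qquad
\ell=\lceil(1+\gamma)\rho Dt\rceil .
\]
Let $\mathcal H$ be a list of $O(|\Sigma|^2)$ subsets of $\Sigma$ such that a
uniform $H\in\mathcal H$ contains each label with probability $\rho$, pairwise
independently. To obtain it, embed $\Sigma$ in a field of characteristic two,
and take the preimages of a fixed set of density $\rho$ under all affine maps.

There is one scenario for each pair $(b,H)\in B\times\mathcal H$. It has one
demand for each panel $(q_1,\dots,q_D)$ at $b$ and each $g\in\mathcal A_\ell$.
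This demand consists of the candidates that, for some $j$, answer $q_j$ with a
label $\beta$ such that
\[
\beta\in H\quad\text{and}\quad g(\beta)=j .
\]

There is a constant $c_0$, independent of $C$, such that $|X|,K_0\le N^{c_0}$
and each scenario has at most
\[
N^{c_0}e^{\ell/(D-1)+o(\ell)}\le N^{c_0}M^{1/(1+\gamma)+o(1)}
\]
demands. Choose $C$ so that this is at most $M$ and $N^{c_0}\le M^\varepsilon$.
Repeat demands until each scenario has exactly $M$. The construction takes
polynomial time because $\ell=O(\log N)$.

In the yes case, take $Y$ and $\phi$ from Lemma~\ref{lem:panel}(i). Suppose
that $\phi(b)\in H$. For any panel at $b$ and any $g$, put $j=g(\phi(b))$. The
member of $Y$ that answers $q_j$ lies in the corresponding demand. So $Y$ serves
every $(b,H)$ with $\phi(b)\in H$, and these form a $\rho$ fraction of the
scenarios.

In the no case, let $|Y|\le(1-\varepsilon)\rho^{-1}k\ln M$. Since
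$(1-\gamma)/(1+\gamma)^3\ge1-\varepsilon$, we have $|Y|\le(1-\gamma)tk$. Thus
all but an $\varepsilon/2$ fraction of the vertices $b$ have a panel as in
Lemma~\ref{lem:panel}(ii). Fix such a vertex and panel, and let $L$ be the union
of its answer sets. Then $|L|\le Dt$, so for random $H$ both the mean and the
variance of $|L\cap H|$ are at most $\rho Dt$. Chebyshev's inequality gives
\[
\Pr_H(|L\cap H|>\ell)\le\frac1{\gamma^2\rho Dt}\le\frac\varepsilon2 .
\]
If $|L\cap H|\le\ell$, then some $g\in\mathcal A_\ell$ avoids the tuple
$(\ans_Y(q_j)\cap H)_{j\in[D]}$. The demand given by this panel and this $g$ is
disjoint from $Y$. Hence $Y$ serves at most an $\varepsilon$ fraction of the
scenarios. \qed
\end{proof}

\begin{remark}
View the demands as elements and the members of $X$ as sets. Given constants
$0<Q<P<1$, add an empty scenario whose probability is slightly below $Q$, and
take $\rho$ slightly above $(P-Q)/(1-Q)$. The theorem then applies to
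chance-constrained set cover with explicit scenarios and $m$ elements. It is
NP-hard to reach probability $Q$ within a factor
$(\frac{1-Q}{P-Q}-\varepsilon)\ln m$ of the optimum for probability $P$. With
$\sigma=(1-Q)/(1-P)$, the leading constant is the scaling factor
$\sigma/(\sigma-1)$ of~\cite{Swamy}.
\end{remark}

\section{Results on Independent Cascade Networks}\label{sec:ic}

An IC network has independent edges, and any of its nodes can be seeded. We
therefore represent a scenario by the rare failure of a hub. There will be so
many hubs that seeding them directly has little effect.

Fix constants $0<Q<P<1$ and a dyadic rational $\rho$ with
\begin{equation}\label{eq:rho}
\frac{\ln(P/Q)}{\ln(1/Q)}<\rho<1 .
\end{equation}
Then $Q^{1-\rho}>P$. So there is a rational $\lambda$, slightly above
$\ln(1/Q)$, such that every sufficiently small $\varepsilon\in(0,1/4)$ satisfies
\begin{equation}\label{eq:lambda}
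e^{-\lambda(1-\rho)}>P,\qquad e^{-\lambda(1-3\varepsilon)}<Q .
\end{equation}
Take the system of Theorem~\ref{thm:scen} for $\rho$ and $\varepsilon$, and put
\[
\Lambda=\lfloor(1-\varepsilon)\rho^{-1}k\ln M\rfloor,\qquad
W=\lceil4\Lambda/\varepsilon\rceil=O(M^\varepsilon\ln M).
\]
The network has two more parameters: an integer $Z\ge1$, and a multiple $K$ of
$K_0$ with $K\ge\Lambda Z/\varepsilon$. It consists of the following nodes.
\begin{enumerate}
\item There are a \emph{root} and $Z$ copies of $X$. These nodes have no
incoming edges.
\item There are $K$ \emph{hubs}, with $K/K_0$ assigned to each scenario. The
root has an edge of probability $1-\lambda/K$ to each hub.
\item For each hub $h$, each copy of $X$, and each demand of the scenario of
$h$, there are $W$ \emph{leaves}. Each of them has edges of probability $1$
from $h$ and from the members of that demand in that copy.
\end{enumerate}
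A hub and its leaves form a \emph{cell}, which has $s=ZMW+1$ nodes. Set
$\eta=Ks-\Lambda Z$. Since $MW\ge2\Lambda+|X|$, there are at most $2\eta$ nodes
so far. Add isolated nodes until $n=2\eta$, and let $U=V$. The network has
depth two, and $Ks\le n\le2Ks$.

\begin{lemma}\label{lem:embed}
The network has the following properties.
\begin{enumerate}
\item[(i)] In the yes case, some set $S$ of $kZ+1$ seeds has
$\Pr(\Inf(S)\ge\eta)\ge P$.
\item[(ii)] In the no case, every set $S$ of at most $(1-\varepsilon)\Lambda Z$
seeds has $\Pr(\Inf(S)\ge\eta)<Q$.
\item[(iii)] In both cases, $\Var(\Inf(S))\le\lambda s^2$ for every $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Seed the root and, in each copy, the set from Theorem~\ref{thm:scen}(i).
At most $(1-\rho)K$ hubs belong to unserved scenarios. If the edges into these
hubs are live, then all leaves are active. This event has probability at least
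$(1-\lambda/K)^{(1-\rho)K}=e^{-\lambda(1-\rho)}-o(1)$. The number of inactive
hubs has mean $\lambda$, so it exceeds $\Lambda Z$ with probability $o(1)$.
The claim follows from~\eqref{eq:lambda}.

(ii) Call a copy of $X$ \emph{sparse} if it contains at most $\Lambda$ seeds.
At least $\varepsilon Z$ copies are sparse. The seeds of a sparse copy serve at
most an $\varepsilon$ fraction of the scenarios. By Markov's inequality, at
most a $2\varepsilon$ fraction of the scenarios are served in more than half of
the sparse copies. Call a hub \emph{exposed} if its scenario is not one of
these and the hub is not a seed. Since $|S|\le\varepsilon K$, at least
$(1-3\varepsilon)K$ hubs are exposed.

Suppose that the edge into an exposed hub is not live. Its scenario has an
unmet demand in at least $\varepsilon Z/2$ copies. So at least
$\varepsilon ZW/2\ge2\Lambda Z$ of its leaves have no active in-neighbor. Every
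active node is a seed or is a cell node with an active in-neighbor. Therefore
\[
\Inf(S)\le Ks-2\Lambda Z+|S|<\eta .
\]
Thus $\Pr(\Inf(S)\ge\eta)\le(1-\lambda/K)^{(1-3\varepsilon)K}<Q$,
by~\eqref{eq:lambda}.

(iii) Given $S$, the nodes outside the cells have deterministic states. The
number of active nodes in a cell depends only on the edge into its hub. These
$K$ numbers are independent, and each has variance at most $(\lambda/K)s^2$.
\qed
\end{proof}

\begin{theorem}\label{thm:pq}
Fix $0<Q<P<1$ and $\varepsilon'>0$. Given an IC network of depth two with $U=V$
and $\eta=n/2$, and an integer $k'$, it is NP-hard to distinguish the following
cases.
\begin{enumerate}
\item[(i)] Some set of $k'$ seeds reaches $\eta$ with probability at least $P$.
\item[(ii)] Every set of at most
$\big(\frac{\ln(1/Q)}{\ln(P/Q)}-\varepsilon'\big)k'\ln n$ seeds reaches $\eta$
with probability less than $Q$.
\end{enumerate}
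\end{theorem}

\begin{proof}
Take $Z=1$, $K=K_0W$ and $k'=k+1$. Then $n=O(K_0W^2M)$, so
$n\le M^{1+4\varepsilon}$. Since $k\ge1/\varepsilon$,
\[
\frac{(1-\varepsilon)\Lambda}{k+1}\ge(1-O(\varepsilon))\,\rho^{-1}\ln n .
\]
Choose $\rho$ close to its lower bound in~\eqref{eq:rho}, then choose
$\varepsilon$ small, and apply Lemma~\ref{lem:embed}. \qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:main}(a).}
Let $P=1-\delta$ and $Q=1-\sigma\delta$. As $\delta\to0$, the quotient
$\ln(1/Q)/\ln(P/Q)$ tends to $\sigma/(\sigma-1)$. Fix a rational $\delta$ for
which it exceeds $\sigma/(\sigma-1)-\varepsilon/2$. Then $\delta\ge n^{-c}$ for
large $n$. The size of the output of the supposed approximation distinguishes
the two cases of Theorem~\ref{thm:pq} with $\varepsilon'=\varepsilon/2$. \qed

\medskip
For a prescribed pair $Q<P$, Theorem~\ref{thm:pq} and
Theorem~\ref{thm:main}(c) with small $c$ place the best coefficient of $\ln n$
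in the IC model between
\begin{equation}\label{eq:interval}
\frac{\ln(1/Q)}{\ln(P/Q)}\qquad\text{and}\qquad\frac{1-Q}{P-Q},
\end{equation}
unless $\NP\subseteq\BPP$. The two bounds differ by a factor of at most
$(1-Q)/(Q\ln(1/Q))$. This is below $1.45$ for $Q\ge1/2$ and tends to $1$ as
$Q\to1$. For example, reaching probability $0.9$ against the optimum for $0.95$
has a coefficient between $1.94$ and $2$.

A different choice of $Z$ and $K$ gives the lower bound on the additive error
in~\eqref{eq:greedy}.

\begin{theorem}\label{thm:additive}
Fix $P\in(0,1)$, $\alpha\ge1$ and $a\in(0,1/2)$. There is a constant $Q<P$ for
which it is NP-hard to find a set $S$ with
\[
\Pr(\Inf(S)\ge\eta)\ge Q\quad\text{and}\quad
|S|\le\alpha\ln n\cdot\OPT+n^{1/2-a}.
\]
This holds for IC networks of depth two with $U=V$ and $\eta=n/2$ in which the
coverage of every seed set has variance at most $n$.
\end{theorem}

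\begin{proof}
Let $J=\lceil1/a\rceil$, and fix a dyadic $\rho\le1/(4\alpha(2J+3)+2)$. Choose
$Q$ so close to $P$ that~\eqref{eq:rho} holds. Take $Z=M^J$ and
$K=K_0\lceil\lambda\rceil s$. Then $n\ge Ks\ge\lambda s^2$, so
Lemma~\ref{lem:embed}(iii) gives the variance bound.

Moreover $n=O(K_0Z^2M^2W^2)$, so $n\le M^{2J+3}$ and $n^{1/2-a}\le Z$. In the
yes case, a set as in the statement therefore has size at most
\[
\alpha(2J+3)(kZ+1)\ln M+Z\le\frac{kZ\ln M}{2\rho}\le(1-\varepsilon)\Lambda Z .
\]
In the no case, it is larger than $(1-\varepsilon)\Lambda Z$, by
Lemma~\ref{lem:embed}(ii). \qed
\end{proof}

\section{Results on Mixed Networks}\label{sec:mixed}

In Section~\ref{sec:ic}, every map $g$ has its own leaves, so the size of the
network limits the number of maps. A linear threshold node can instead draw the
value $g(\beta)$ at random. We use explicit maps for some labels and random
values for the others. The first kind contributes $\ln n$ to the ratio, and the
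second contributes $c\ln n$.

\begin{theorem}\label{thm:mixed}
Fix a rational $c>0$ and $\varepsilon>0$. Given a mixed network of depth three
with $U=V$ and $\eta=n/2$, and an integer $k$, it is NP-hard to distinguish the
following cases.
\begin{enumerate}
\item[(i)] Some set $S$ of $k$ seeds has $\fail(S)=0$.
\item[(ii)] Every set $S$ of at most $(1+c-\varepsilon)k\ln n$ seeds has
$\fail(S)>n^{-c}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a small $\gamma>0$. Let $\theta=1/2$ and $T=\lceil16/\gamma\rceil$, and
choose $D$ with $D/(D-1)\le1+\gamma$. Define $X$ and $k$ as in
Section~\ref{sec:tools}. For a large integer constant $C$, put
\[
M=N^C,\qquad u=\Big\lfloor\frac{\ln M}{(1+\gamma)^2}\Big\rfloor,\qquad
\ell=Du,\qquad t=\lfloor(1+c)u\rfloor .
\]
Lemma~\ref{lem:avoid} gives
$|\mathcal A_\ell|\le N^{O(1)}M^{1/(1+\gamma)+o(1)}\le M$. Repeat maps until
the family has exactly $M$ members. Fix an order on $\Sigma$.

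The network contains one copy of $X$, with no incoming edges. For each $b$, each
panel $(q_1,\dots,q_D)$ at $b$, and each initial segment $H$ of $\Sigma$, it
contains $tk$ disjoint copies of the following gadget.
\begin{enumerate}
\item For each $j\in[D]$ and $\beta\in\Sigma$, there is an \emph{answer node}
$(j,\beta)$. It has an edge of probability $1$ from each candidate that answers
$q_j$ with $\beta$.
\item For each $\beta\notin H$, there is a \emph{selector}. It is a linear
threshold node whose live edge comes from a uniformly chosen node among
$(1,\beta),\dots,(D,\beta)$.
\item For each $g\in\mathcal A_\ell$, there are $2n_1$ \emph{leaves}. Each has
edges of probability $1$ from all selectors of the gadget and from the answer
nodes $(g(\beta),\beta)$ with $\beta\in H$.
\end{enumerate}
Here $n_1$ is the total number of candidates, answer nodes and selectors in the
network, so $n_1\ge tk$. Let $\eta$ be the total number of leaves. Add isolated
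nodes until $n=2\eta$, and let $U=V$. We have $M\le n\le N^{c_1}M$ for a
constant $c_1$ independent of $C$. So $n\le M^{1+\gamma}$ for large $C$.

In the yes case, seed the set $Y$ from Lemma~\ref{lem:panel}(i). In a gadget for
$b$, all $D$ answer nodes $(j,\phi(b))$ are active. If $\phi(b)\in H$, one of
them activates each leaf. Otherwise the selector of $\phi(b)$ is always active
and activates all leaves. Thus $\fail(Y)=0$.

In the no case, let $|S|\le(1-\gamma)tk$ and $Y=S\cap X$. Take a vertex $b$ and
a panel as in Lemma~\ref{lem:panel}(ii), and let $L$ be the union of the answer
sets. Choose an initial segment $H$ with $|L\cap H|=\min\{\ell,|L|\}$. Then
$|L\setminus H|\le cDu$. Choose $g\in\mathcal A_\ell$ that avoids
$(\ans_Y(q_j)\cap H)_{j\in[D]}$.

Since $|S|<tk$, some copy of the corresponding gadget contains no seed. In this
copy, $(j,\beta)$ is active exactly when $\beta\in\ans_Y(q_j)$. The answer sets
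are disjoint, so each label in $L$ has exactly one active answer node. The other
labels have none. Hence all selectors of this copy are inactive with
probability
\[
(1-1/D)^{|L\setminus H|}\ge e^{-cDu/(D-1)}\ge M^{-c/(1+\gamma)}>n^{-c}.
\]
When this happens, the $2n_1$ leaves of $g$ are inactive, and
$\Inf(S)\le(\eta-2n_1)+n_1+|S|<\eta$. Finally,
$(1-\gamma)t\ge(1-O(\gamma))(1+c)\ln n$, which is at least
$(1+c-\varepsilon)\ln n$ for small $\gamma$. \qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:main}(b).}
Choose a positive rational $c'$ with $c-\varepsilon/2<c'<c$, and apply
Theorem~\ref{thm:mixed} with $c'$ and $\varepsilon/2$. Choose $P$ with
$n^{-c}\le1-P\le n^{-c'}/\sigma$. In case (i), $\OPT\le k$. In case (ii), every
set with $\fail(S)\le\sigma(1-P)$ has more than $(1+c-\varepsilon)k\ln n$
seeds. \qed

\section{Approximation Algorithm}\label{sec:alg}

We now prove Theorem~\ref{thm:main}(c). Write $\delta=1-P$ and
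$R'=R+\varepsilon/2$. Since $R'>\sigma/(\sigma-1)$, we can fix rational
constants with
\[
\frac{R'}{R'-1}<\sigma_1<\sigma_2<\sigma .
\]
Sample $r=\lceil n^3/\delta^2\rceil$ live-edge graphs. This number is polynomial
because $\delta\ge n^{-c}$. Let $\Inf_i(S)$ be the coverage in the $i$th graph,
and let $d_i(S)=\max\{0,\eta-\Inf_i(S)\}$ be the deficit. Let $\hat f(S)$ be the
fraction of indices $i$ with $d_i(S)\ge1$. By Hoeffding's inequality and a union
bound, with probability at least $1-2^{n+1}e^{-2n}$ we have
\begin{equation}\label{eq:sample}
|\hat f(S)-\fail(S)|\le\delta/n\qquad\text{for all }S\subseteq V.
\end{equation}

For $k\in[n]$, let $\Pi_k$ be the polytope of pairs
$(y,z)\in\mathbb R^V\times\mathbb R^r$ that satisfy
\begin{gather}
0\le y_v,z_i\le1,\qquad\sum_vy_v=k,\qquad
\frac1r\sum_i(1-z_i)\le\Big(1+\frac1n\Big)\delta,\label{eq:basic}\\
\sum_vy_v\big(d_i(S)-d_i(S\cup\{v\})\big)\ge z_i\,d_i(S)
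\qquad\text{for all }i\in[r],\ S\subseteq V.\label{eq:wolsey}
\end{gather}
If~\eqref{eq:sample} holds, then $\Pi_{\OPT}$ is nonempty. Indeed, let $y$ be
the indicator of an optimal set $S^*$, and let $z_i$ indicate that
$d_i(S^*)=0$. Then~\eqref{eq:basic} follows from~\eqref{eq:sample}. The function
$\eta-d_i$ is monotone and submodular, so the left side of~\eqref{eq:wolsey} is
at least $d_i(S)-d_i(S\cup S^*)\ge z_id_i(S)$.

We do not separate over all the inequalities~\eqref{eq:wolsey}.
Algorithm~\ref{alg:trial} checks only those that it meets while rounding.

\begin{algorithm}[ht]
\caption{One rounding trial}\label{alg:trial}
\begin{algorithmic}[1]
\REQUIRE $k$ and a pair $(y,z)$ that satisfies~\eqref{eq:basic}
\STATE $S_0=\emptyset$, $\nu=\lceil R'k\ln n\rceil$
\FOR{$j=0$ to $\nu-1$}
  \IF{\eqref{eq:wolsey} fails for $S_j$ and some $i$}
    \RETURN this violated inequality
  \ENDIF
  \STATE draw a node $v$ with probability $y_v/k$, and set
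  $S_{j+1}=S_j\cup\{v\}$
\ENDFOR
\RETURN $S_\nu$ if $\hat f(S_\nu)\le\sigma_2\delta$, and ``retry'' otherwise
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:trial}
For large $n$, Algorithm~\ref{alg:trial} returns ``retry'' with probability at
most $\sigma_1/\sigma_2<1$.
\end{lemma}

\begin{proof}
For the analysis, draw all of $S_0,\dots,S_\nu$ in advance. Let $I_j$ indicate
that none of $S_0,\dots,S_{j-1}$ violates~\eqref{eq:wolsey}. The value of
$I_{j+1}$ is determined before the draw that produces $S_{j+1}$. If it is $1$,
then~\eqref{eq:wolsey} says that this draw lowers $d_i$ by at least
$z_id_i(S_j)/k$ in expectation. Hence
\[
E[I_{j+1}\,d_i(S_{j+1})]\le(1-z_i/k)\,E[I_j\,d_i(S_j)].
\]
Since $d_i(\emptyset)\le n$, we obtain $E[I_\nu\,d_i(S_\nu)]\le n^{1-R'z_i}$.
Therefore
\[
\Pr(I_\nu=1\text{ and }d_i(S_\nu)\ge1)\le\min\{1,n^{1-R'z_i}\}
\le n^{1-R'}+\frac{R'}{R'-1}(1-z_i).
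\]
For the last inequality, note that the right side is at least $1$ when
$z_i\le1/R'$. On the interval $[1/R',1]$, the function $n^{1-R'z}$ is convex and
lies below the right side at both endpoints.

Average over $i$, and use~\eqref{eq:basic} and
$n^{1-R'}\le n^{-c-\varepsilon/2}\le\delta n^{-\varepsilon/2}$. For large $n$,
\[
E[I_\nu\,\hat f(S_\nu)]\le\delta n^{-\varepsilon/2}
+\frac{R'}{R'-1}\Big(1+\frac1n\Big)\delta\le\sigma_1\delta .
\]
A trial returns ``retry'' only if $I_\nu\hat f(S_\nu)>\sigma_2\delta$, so
Markov's inequality proves the lemma. \qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:main}(c).}
For $k=1,2,\dots,n$, run the method of Fact~\ref{fact:ell} on $\Pi_k$, and
answer its oracle calls as follows. If the queried point
violates~\eqref{eq:basic}, report a violated inequality. Otherwise repeat
Algorithm~\ref{alg:trial} until it returns an inequality or a set. An inequality
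is passed to the ellipsoid method. A set is output, and the whole algorithm
stops.

Until it stops, every answer is a valid answer of a separation oracle. If the
method reports that $\Pi_k$ is empty, we go on to $k+1$. If it returns a point
of $\Pi_k$, we repeat Algorithm~\ref{alg:trial} on that point. No inequality is
violated there, so we obtain a set. By Lemma~\ref{lem:trial}, each point needs
$O(1)$ trials in expectation, and the expected running time is polynomial.

Assume~\eqref{eq:sample}. Then $\Pi_{\OPT}\ne\emptyset$, so a set $S$ is output
for some $k\le\OPT$. For large $n$ it satisfies
\[
|S|\le\lceil R'\,\OPT\ln n\rceil\le(R+\varepsilon)\ln n\cdot\OPT,\qquad
\fail(S)\le\Big(\sigma_2+\frac1n\Big)\delta\le\sigma\delta .
\]
Cutting the computation off at ten times the bound on its expected time leaves
a success probability above $2/3$. \qed

\medskip
The proof uses only samples of the live-edge graph. It therefore remains valid
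when the edges are arbitrarily correlated.

\section{Future Work}\label{sec:future}

Two questions remain open for IC networks. The first is the exact coefficient
for a prescribed pair $Q<P$. The gap in~\eqref{eq:interval} arises because the
number of failed hubs in our construction is approximately Poisson, whereas the
upper bound also covers models that select a single scenario. The second is the
threshold for $c>1/(\sigma-1)$. The proof of Theorem~\ref{thm:mixed} needs nodes
that choose exactly one incoming edge, and we do not know whether independent
edges make very high confidence cheaper.

\end{document}
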